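# Semi-Strict Graphical Derivatives and Stable Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang and Sarabi analyzed the augmented Lagrangian method through two properties of a convex function: semi-stability of its second subderivative, and an identity for the semi-strict graphical derivative of its subgradient mapping. We ask what this identity says about the geometry of the function. For twice epi-differentiable functions, we show that it implies semi-stability. We then calculate the semi-strict graphical derivative for a class containing the piecewise linear-quadratic and the nondegenerate $\mathcal C^2$-decomposable functions, and find that the identity is a condition on faces. For a $\mathcal C^2$-cone reducible set, it holds at all normals exactly when the tangent cone is facially exposed and stable in the sense of Papadopoulou. It fails for the exponential cone and for an overlapping group norm, which answers a question of Hang and Sarabi in the negative. It holds for all spectral functions generated by convex piecewise linear-quadratic functions. A homogeneous cone satisfies it if and only if the cone is symmetric, and symmetric cones are precisely the stable homogeneous cones.

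**Keywords.** semi-strict graphical derivative, semi-stability, stable convex set, $\mathcal C^2$-decomposable function, spectral function, symmetric cone.

**Mathematics Subject Classification.** 49J52, 49J53, 52A20, 90C31.

## 1 Introduction

Graphical derivatives of subgradient mappings were linked to second subderivatives of convex functions by Rockafellar [14]. Both objects are computed at one fixed subgradient. This is a limitation when Lagrange multipliers are not unique, because an iterate must then be compared with the nearest multiplier, which moves. For nonlinear programs, Fernández and Solodov [6] proved linear convergence of the augmented Lagrangian method (ALM) in this situation. Hang and Sarabi [7] extended that result to the problem

$$\text{minimize }\ \varphi(x)+g(\Phi(x))\quad\text{subject to }\ x\in\Theta, \tag{1.1}$$

where $\varphi$ and $\Phi$ are $\mathcal C^2$, $g$ is convex, and $\Theta$ is affine. For this purpose they introduced the *semi-strict* derivatives $\widehat D(\partial g)$ and $\widehat{\mathrm d}^2g$, in which the reference subgradient may move within $\partial g(\bar u)$.

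Their general convergence theorem asks that $g$ be twice epi-differentiable and have two further properties. One is *semi-stability*: $\widehat{\mathrm d}^2g$ and $\mathrm d^2g$ agree on the critical cone $K_g(\bar u,\bar y)$. The other is the identity

$$\widehat D(\partial g)(\bar u,\bar y)(w)=\operatorname{cl}\big(D(\partial g)(\bar u,\bar y)(w)-K_g(\bar u,\bar y)^*\big)\quad\text{for all }w. \tag{1.2}$$

In [7], this identity is verified for convex piecewise linear-quadratic (CPLQ) functions and for the second-order cone, and a chain rule is proved for it. Whether it holds for the $\mathcal C^2$-decomposable functions of Shapiro [17] is posed as an open question after [7, Theorem 3.9]. The semidefinite cone is among the undecided cases.

We ask a broader question: *which geometric property of $g$ does (1.2) express, and how is it related to semi-stability?* The answer involves a notion from a different part of convexity. A compact convex set is *stable* if its midpoint map is open [13]. Our results are as follows.

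1. For a twice epi-differentiable convex function, (1.2) implies semi-stability (Theorem 3.2). One hypothesis of [7, Theorem 5.6] is therefore redundant.
2. We calculate $\widehat D(\partial g)$ for a class that contains both classes studied in [7] (Theorem 4.2). In this class, (1.2) is characterized by exposedness and continuity of faces (Theorem 4.3). Counterexamples to the question in [7] follow, already in $\mathbf R^3$.
3. The identity holds for every eigenvalue or singular value function generated by a CPLQ function (Theorem 5.1).
4. For a homogeneous cone, (1.2), stability, and symmetry are equivalent (Theorem 5.2).

Stability of sets of density matrices is known and has been used in quantum information theory; see [16, 20]. The last result supplies a converse. The closest work we know is that of Chua [3], who proved that a homogeneous cone is symmetric if and only if its rank equals the Carathéodory numbers of the cone and of its dual. Like Chua, we work with faces in Ishi's matrix representation [8]. Other characterizations of symmetric cones among homogeneous ones are given in [2, 9].

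Section 2 collects definitions and facts about faces. Section 3 relates the two semi-strict derivatives for arbitrary convex functions. Section 4 contains the formula for $\widehat D(\partial g)$, the characterization of (1.2), and the counterexamples. Section 5 treats spectral functions and homogeneous cones. Two changes of variables are deferred to Section 6.

## 2 Preliminaries

### 2.1 Notation

We follow [15]. All spaces are finite dimensional Hilbert spaces. The polar of a cone $Q$ is $Q^*$, and $\limsup$ and $\liminf$ of sets are outer and inner limits.

Throughout, $g:\mathbf Y\to\overline{\mathbf R}$ is proper, lsc and convex, and $\bar y\in\partial g(\bar u)$. The subderivative $\mathrm dg(\bar u)$ is then the support function of $\partial g(\bar u)$. The critical cone and its polar are

$$K_g(\bar u,\bar y)=\{w\mid \mathrm dg(\bar u)(w)=\langle\bar y,w\rangle\}=N_{\partial g(\bar u)}(\bar y),\qquad K_g(\bar u,\bar y)^*=T_{\partial g(\bar u)}(\bar y).$$

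For $v\in\partial g(\bar u)$ and $t>0$, put

$$\Delta_t^2g(\bar u,v)(w)=\frac{g(\bar u+tw)-g(\bar u)-t\langle v,w\rangle}{\frac12t^2}.$$

**Definition 2.1** ([7, Definitions 3.1 and 4.1]). A vector $\eta$ belongs to $\widehat D(\partial g)(\bar u,\bar y)(w)$ if there are $t_k\searrow0$, $(w^k,\eta^k)\to(w,\eta)$ and $v^k\to\bar y$ such that

$$v^k\in\partial g(\bar u)\quad\text{and}\quad v^k+t_k\eta^k\in\partial g(\bar u+t_kw^k).$$

The value $\widehat{\mathrm d}^2g(\bar u,\bar y)(w)$ is the lower limit of $\Delta_t^2g(\bar u,v)(w')$ as $t\searrow0$, $w'\to w$, and $v\to\bar y$ in $\partial g(\bar u)$.

Fixing the reference subgradient at $\bar y$ gives the usual graphical derivative $D(\partial g)(\bar u,\bar y)$ and second subderivative $\mathrm d^2g(\bar u,\bar y)$. The function $g$ is twice epi-differentiable at $\bar u$ for $\bar y$ if $\Delta_t^2g(\bar u,\bar y)$ epi-converges as $t\searrow0$. In that case $D(\partial g)(\bar u,\bar y)=\partial\big(\tfrac12\mathrm d^2g(\bar u,\bar y)\big)$ by [15, Theorem 13.40]. Since $\mathrm d^2g(\bar u,\bar y)$ is positively homogeneous of degree two and its domain lies in the critical cone, we then have

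$$\eta\in D(\partial g)(\bar u,\bar y)(w)\ \Longrightarrow\ w\in K_g(\bar u,\bar y)\ \text{ and }\ \langle\eta,w\rangle=\mathrm d^2g(\bar u,\bar y)(w). \tag{2.1}$$

The function $g$ is *CPLQ* if its domain is a finite union of polyhedral convex sets on each of which $g$ is a polynomial of degree at most two. It is *$\mathcal C^2$-decomposable* at $\bar u$ if

$$g(u)=g(\bar u)+\vartheta_0(\Xi(u))\quad\text{for }u\text{ near }\bar u, \tag{2.2}$$

where $\vartheta_0$ is proper, lsc and sublinear, $\Xi$ is $\mathcal C^2$, and $\Xi(\bar u)=0$. The decomposition is *nondegenerate* if the subspace parallel to the affine hull of $\partial\vartheta_0(0)$ meets $\ker\nabla\Xi(\bar u)^*$ only at zero.

A closed convex set is *$\mathcal C^2$-cone reducible* at $\bar u$ if its indicator function satisfies (2.2) with $\vartheta_0$ the indicator of a cone and $\nabla\Xi(\bar u)$ surjective. Taking $\Xi=I$ shows that every proper lsc sublinear function has a nondegenerate decomposition at the origin. Likewise, every closed convex cone is $\mathcal C^2$-cone reducible there.

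### 2.2 Faces and Stable Cones

Let $Q$ be a closed convex cone and $w\in Q$. The smallest face and the smallest exposed face of $Q$ containing $w$ are

$$F_Q(w)=\{z\in Q\mid w-\varepsilon z\in Q\text{ for some }\varepsilon>0\},\qquad E_Q(w)=Q\cap N_Q(w)^\perp.$$

Here $Q$ counts as an exposed face of itself. Since $N_Q(w)\subset Q^*$, taking polars gives

$$E_Q(w)^*=\operatorname{cl}\big(Q^*-N_Q(w)\big). \tag{2.3}$$

We use the symbols $F_B$ and $E_B$ in the same sense for a compact convex set $B$. Two classical results will be needed.

**Theorem 2.2.** *Let $B$ be a compact convex set.*

(a) (Papadopoulou [13]; see also [16, Fact 5.4].) *The midpoint map $B\times B\to B$ is open if and only if $F_B$ is inner semicontinuous on $B$, and if and only if $\dim F_B(\cdot)$ is lsc on $B$.*

(b) (Asplund [1].) *Every $b\in B$ is a limit of points $b^k\in B$ with $\dim E_B(b^k)\le\dim F_B(b)$.*

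We call the cone $Q$ *facially exposed* if $F_Q=E_Q$, and *stable* if $F_Q$ is inner semicontinuous on $Q$. Unless $Q$ equals its lineality space $L$, it has the form $L+\mathbf R_+B$, where $B$ is a compact base of $Q\cap L^\perp$. For $l\in L$, $t>0$ and $b\in B$,

$$F_Q(l+tb)=L+\mathbf R_+F_B(b),\qquad E_Q(l+tb)=L+\mathbf R_+E_B(b),$$

while $F_Q(l)=E_Q(l)=L$. Hence $Q$ is stable exactly when the midpoint map of $B$ is open, and Theorem 2.2(b) holds with $Q$ in place of $B$.

For a proper lsc sublinear function $\vartheta$ and $w\in\operatorname{dom}\vartheta$, set

$$F_\vartheta(w)=\{z\mid \vartheta(w)=\vartheta(w-\varepsilon z)+\vartheta(\varepsilon z)\text{ for some }\varepsilon>0\}.$$

We call $\vartheta$ *stable* if $F_\vartheta$ is inner semicontinuous on $\operatorname{dom}\vartheta$. For the indicator $\delta_Q$ this means that $Q$ is stable. For a norm it means that the unit ball is stable.

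If $y\in\partial\vartheta(0)$, then $\vartheta-\langle y,\cdot\rangle$ is nonnegative and vanishes exactly on $K_\vartheta(0,y)$. It follows that

$$F_\vartheta(w)=F_{K_\vartheta(0,y)}(w)\quad\text{whenever }w\in K_\vartheta(0,y). \tag{2.4}$$

**Lemma 2.3.** *For closed convex cones $E$ and $Q_k$,*

$$E\subset\liminf_k Q_k\iff\limsup_k Q_k^*\subset E^*.$$

*Either inclusion implies $\dim E\le\liminf_k\dim Q_k$.*

**Proof.** The forward implication follows by passing to the limit in inner products. Conversely, let $z\in E$ and let $\zeta^k$ be its projection onto $Q_k^*$. The sequence $\{\zeta^k\}$ is bounded and its cluster points lie in $E^*$. Thus $\operatorname{dist}(z,Q_k)^2=\langle\zeta^k,z\rangle$ tends to zero. The last claim holds because linear independence persists under small perturbations. ∎

## 3 Semi-Strict Derivatives of Convex Functions

Both semi-strict derivatives come from one family of convex functions. Let $\mathcal H_g(\bar u,\bar y)$ be the set of all epi-limits of sequences

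$$h_k=\tfrac12\Delta^2_{t_k}g(\bar u,v^k),\qquad t_k\searrow0,\quad v^k\to\bar y,\quad v^k\in\partial g(\bar u). \tag{3.1}$$

The next lemma adapts the argument of [14] to moving subgradients.

**Lemma 3.1.** *Every $h\in\mathcal H_g(\bar u,\bar y)$ is lsc, convex and nonnegative, with $h(0)=0$. Moreover,*

$$\widehat D(\partial g)(\bar u,\bar y)(w)=\bigcup_{h\in\mathcal H_g(\bar u,\bar y)}\partial h(w),\qquad \tfrac12\widehat{\mathrm d}^2g(\bar u,\bar y)(w)=\inf_{h\in\mathcal H_g(\bar u,\bar y)}h(w).$$

**Proof.** The functions in (3.1) are convex, nonnegative, and zero at the origin. By [15, Theorems 7.6 and 7.17], each such sequence has an epi-convergent subsequence, and the limit has the stated properties.

We have $\eta\in\partial h_k(w)$ exactly when $v^k+t_k\eta\in\partial g(\bar u+t_kw)$. By Attouch's theorem [15, Theorem 12.35], epi-convergence of $h_k$ to $h$ implies graphical convergence of $\partial h_k$ to $\partial h$. This gives both inclusions in the first formula.

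In the second formula, "$\ge$" follows by extracting an epi-convergent subsequence from a sequence that realizes the lower limit. The inequality "$\le$" follows by choosing $w^k\to w$ with $h_k(w^k)\to h(w)$. ∎

**Theorem 3.2.** *Consider the inequality*

$$\langle\eta,w\rangle\ge\mathrm d^2g(\bar u,\bar y)(w)\quad\text{whenever }\eta\in\widehat D(\partial g)(\bar u,\bar y)(w). \tag{3.2}$$

(a) *If $g$ is twice epi-differentiable at $\bar u$ for $\bar y$ and satisfies (1.2), then (3.2) holds.*

(b) *If (3.2) holds, then $\widehat{\mathrm d}^2g(\bar u,\bar y)=\mathrm d^2g(\bar u,\bar y)$. In particular, the second subderivative is semi-stable.*

**Proof.** (a) By (1.2), $\eta=\lim(\eta^k-\zeta^k)$ with $\eta^k\in D(\partial g)(\bar u,\bar y)(w)$ and $\zeta^k\in K_g(\bar u,\bar y)^*$. By (2.1), $\langle\eta^k,w\rangle=\mathrm d^2g(\bar u,\bar y)(w)$ and $\langle\zeta^k,w\rangle\le0$. This gives (3.2).

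(b) Put $q=\frac12\mathrm d^2g(\bar u,\bar y)$. Since $\widehat{\mathrm d}^2g\le\mathrm d^2g$ always holds, Lemma 3.1 reduces the claim to showing $h\ge q$ for every $h\in\mathcal H_g(\bar u,\bar y)$.

First let $w\in\operatorname{ri}\operatorname{dom}h$. As $0\in\operatorname{dom}h$, each point $sw$ with $0<s\le1$ lies in $\operatorname{ri}\operatorname{dom}h$, so there is $\eta_s\in\partial h(sw)$. The function $\phi(s)=h(sw)$ is finite, lsc and convex on $[0,1]$, and hence absolutely continuous there. Wherever it is differentiable, Lemma 3.1 and (3.2) give

$$\phi'(s)=s^{-1}\langle\eta_s,sw\rangle\ge 2s^{-1}q(sw)=2s\,q(w).$$

Integration yields $h(w)\ge q(w)$.

Any other point of $\operatorname{dom}h$ is the endpoint of a segment whose remaining points lie in $\operatorname{ri}\operatorname{dom}h$. The function $h$ is continuous along this segment and $q$ is lsc, so the inequality holds at the endpoint too. ∎

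Semi-stability is a real restriction, even for twice epi-differentiable functions.

**Example 3.3.** On $\mathbf R^3$, let $g(u)=\max\{\|(u_1,u_2)\|-u_1,\ u_3^2\}$ and $\bar u=\bar y=0$. The quotients $\Delta_t^2g(0,0)$ increase as $t\searrow0$, so they epi-converge. For the critical direction $e_3$ we have $\mathrm d^2g(0,0)(e_3)=2$.

For small $\alpha>0$, put $s=1-\cos\alpha$, $t=s^2$,

$$w'=(s\cos\alpha,\ s\sin\alpha,\ 1),\qquad v=(-s,\ \sin\alpha,\ 0)\in\partial g(0).$$

Then $g(tw')=s^4=t\langle v,w'\rangle$. Letting $\alpha\searrow0$ gives $\widehat{\mathrm d}^2g(0,0)(e_3)=0$. Thus semi-stability fails, and by Theorem 3.2 so does (1.2).

Theorem 3.2 shows that the single inequality (3.2) can replace all the structural assumptions on $g$ in [7].

**Corollary 3.4.** *Let $(\bar x,\bar y)$ be a Karush–Kuhn–Tucker pair of (1.1) satisfying the second-order sufficient condition [7, (3.18)] and the calmness condition [7, (3.20)]. Assume (3.2) at $(\Phi(\bar x),\bar y)$. Then the conclusions of [7, Theorems 3.9 and 5.6] hold. In particular, the inexact ALM of [7, Algorithm 5.1] converges locally Q-linearly for sufficiently large penalty parameters, and Q-superlinearly if they tend to infinity.*

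**Proof.** The assumptions on $g$ beyond convexity enter those theorems in two places. The proof of [7, Theorem 3.9] first constructs a pair with $\eta\in\widehat D(\partial g)(\Phi(\bar x),\bar y)(\nabla\Phi(\bar x)w)$. It then uses the assumptions only to obtain (3.2) for this pair. The other place is [7, Theorem 4.7], which requires semi-stability, and this is supplied by Theorem 3.2(b). ∎

## 4 Facial Characterization of the Identity

The CPLQ and the $\mathcal C^2$-decomposable functions are treated separately in [7]. The following notion lets us treat them together.

**Definition 4.1.** The function $g$ has a *conic expansion* at $\bar u$ if, for $w$ near $0$,

$$g(\Psi(w))=g(\bar u)+\vartheta(w)+p(w)+o(\|w\|^2), \tag{4.1}$$

where the remainder is real-valued and:

- $\Psi$ is $\mathcal C^2$ near $0\in\mathbf Y$, with $\Psi(0)=\bar u$ and $\nabla\Psi(0)=I$;
- $\vartheta$ is proper, lsc and positively homogeneous;
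- $p:\mathbf Y\to\mathbf R$ is locally Lipschitz and positively homogeneous of degree two.

CPLQ functions and nondegenerate $\mathcal C^2$-decomposable functions have conic expansions by Proposition 6.1. Further examples appear in Section 5.

Given $t_k\searrow0$, the inverse function theorem shows that the relation

$$\bar u+t_kw^k=\Psi(t_kz^k) \tag{4.2}$$

matches, for large $k$, the sequences $w^k\to w$ with the sequences $z^k\to w$. Consequently $\vartheta=\mathrm dg(\bar u)$. Thus $\vartheta$ is sublinear and $\partial\vartheta(0)=\partial g(\bar u)$. In this section we write

$$C=\partial g(\bar u),\qquad K(y)=K_g(\bar u,y)=K_\vartheta(0,y)\ \text{ for }y\in C,\qquad K=K(\bar y).$$

Define the mapping $\Lambda$ by

$$\operatorname{gph}\Lambda=\operatorname{cl}\{(y,w,\zeta)\mid y\in C,\ w\in K(y),\ \zeta\in K(y)^*\}. \tag{4.3}$$

The closed cone $\Lambda(\bar y,w)$ consists of the limits of tangent vectors to $C$ at points $y^k\to\bar y$ that have normals $w^k\to w$.

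**Theorem 4.2.** *Assume that $g$ has a conic expansion at $\bar u$.*

(a) *The function $g$ is twice epi-differentiable at $\bar u$ for $\bar y$ and satisfies (3.2).*

(b) *For $w\notin K$, both sides of (1.2) are empty. For $w\in K$,*

$$\widehat D(\partial g)(\bar u,\bar y)(w)=D(\partial g)(\bar u,\bar y)(w)-\Lambda(\bar y,w).$$

(c) *For $w\in K$, we have $E_K(w)^*\subset\Lambda(\bar y,w)$. The two sides of (1.2) agree at $w$ if and only if this inclusion is an equality.*

**Proof.** *Step 1: the sublinear part.* We claim that

$$\widehat D(\partial\vartheta)(0,\bar y)(w)=-\Lambda(\bar y,w). \tag{4.4}$$

For $t>0$, we have $y\in\partial\vartheta(tw')$ exactly when $y\in C$ and $w'\in K(y)$. Given sequences as in Definition 2.1 for $\vartheta$, put $y^k=v^k+t_k\eta^k$. Then $y^k\to\bar y$, $w^k\in K(y^k)$, and

$$-\eta^k=(v^k-y^k)/t_k\in T_C(y^k)=K(y^k)^*.$$

This proves "$\subset$".

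Conversely, let $(y^k,w^k,\zeta^k)\to(\bar y,w,\zeta)$ with $y^k\in C$, $w^k\in K(y^k)$ and $\zeta^k\in T_C(y^k)$. Choose $t_k\searrow0$ and $v^k\in C$ with $\|(v^k-y^k)/t_k-\zeta^k\|\le1/k$. Then $v^k\to\bar y$ and $(y^k-v^k)/t_k\to-\zeta$, which proves "$\supset$".

*Step 2: comparison of $g$ and $\vartheta$.* Put $\bar p(w)=p(w)-\frac12\langle\bar y,\nabla^2\Psi(0)(w,w)\rangle$. Take $t_k,v^k$ as in (3.1), and take $w^k,z^k\to w$ related by (4.2). Taylor's formula gives

$$t_kw^k=t_kz^k+\tfrac12t_k^2\nabla^2\Psi(0)(w,w)+o(t_k^2).$$

Together with (4.1), this yields

$$\tfrac12\Delta_{t_k}^2g(\bar u,v^k)(w^k)=\frac{\vartheta(z^k)-\langle v^k,z^k\rangle}{t_k}+\bar p(w)+o(1).$$

The fraction equals $\frac12\Delta_{t_k}^2\vartheta(0,v^k)(z^k)$. Hence the quotients of $g$ epi-converge exactly when those of $\vartheta$ do, and

$$\mathcal H_g(\bar u,\bar y)=\{\bar p+h\mid h\in\mathcal H_\vartheta(0,\bar y)\}. \tag{4.5}$$

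If $w\notin K$, the fraction tends to $\infty$ because $\vartheta$ is lsc. So every $h\in\mathcal H_\vartheta(0,\bar y)$ has its domain in $K$. By Lemma 3.1, the first assertion of (b) follows.

For $v^k=\bar y$, the fraction is nonnegative and vanishes when $z^k\in K$. Its epi-limit is therefore $\delta_K$. Thus $g$ is twice epi-differentiable, with

$$\tfrac12\mathrm d^2g(\bar u,\bar y)=\bar p+\delta_K.$$

In particular, $\bar p$ is convex on $K$.

*Step 3: subgradients.* Fix $w\in K$. Let $K'=\{z\in K\mid\|z-w\|\le1\}$, and let $\ell$ be a Lipschitz constant of $\bar p$ on $K'$. The function

$$\tilde p(z)=\min_{z'\in K'}\{\bar p(z')+\ell\|z-z'\|\}$$

is finite and convex, and it agrees with $\bar p$ on $K'$. The set $S=\partial\tilde p(w)$ is nonempty and compact.

For $h\in\mathcal H_\vartheta(0,\bar y)$, the functions $\bar p+h$ and $\tilde p+h$ coincide near $w$. Hence $\partial(\bar p+h)(w)=S+\partial h(w)$. Lemma 3.1, (4.4) and (4.5) now give

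$$\widehat D(\partial g)(\bar u,\bar y)(w)=S-\Lambda(\bar y,w),\qquad D(\partial g)(\bar u,\bar y)(w)=S+N_K(w). \tag{4.6}$$

Since $\operatorname{dom}h\subset K$, we also have $\partial h(w)+N_K(w)=\partial h(w)$. Taking the union over $h$ gives

$$\Lambda(\bar y,w)-N_K(w)=\Lambda(\bar y,w). \tag{4.7}$$

The formula in (b) follows from (4.6) and (4.7). By (4.3), every $\zeta\in\Lambda(\bar y,w)$ satisfies $\langle\zeta,w\rangle\le0$. Hence (b) and (2.1) imply (3.2), which completes (a).

The closed set $\Lambda(\bar y,w)$ contains $K^*$, so by (4.7) and (2.3) it contains $E_K(w)^*$. By (4.6), (2.3) and compactness of $S$, identity (1.2) at $w$ reads

$$S-\Lambda(\bar y,w)=S-E_K(w)^*.$$

This holds if $\Lambda(\bar y,w)=E_K(w)^*$. Conversely, suppose that it holds, and let $\zeta\in\Lambda(\bar y,w)$ and $z\in E_K(w)$. Minimizing $\langle\cdot,z\rangle$ over the two sides of the inclusion $S-\zeta\subset S-E_K(w)^*$ gives $\langle\zeta,z\rangle\le0$. Thus $\zeta\in E_K(w)^*$, and (c) is proved. ∎

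By part (a), Corollary 3.4 applies to every function with a conic expansion. Part (c) shows that the validity of (1.2) depends only on the set $\partial g(\bar u)$. We can now identify the geometry involved.

**Theorem 4.3.** *Assume that $g$ has a conic expansion at $\bar u$.*

(a) *Identity (1.2) holds at $(\bar u,\bar y)$ if and only if*

$$E_K(w)\subset\liminf_kK(y^k)\quad\text{whenever }\ y^k\in C,\ \ w^k\in K(y^k),\ \ (y^k,w^k)\to(\bar y,w). \tag{4.8}$$

*In that case the critical cone $K$ is facially exposed and stable.*

(b) *Suppose that $\mathrm dg(\bar u)$ is Lipschitz on its domain. Then (1.2) holds at $(\bar u,y)$ for every $y\in\partial g(\bar u)$ if and only if $\mathrm dg(\bar u)$ is stable and all the critical cones $K_g(\bar u,y)$ are facially exposed.*

**Proof.** (a) The limit $w$ in (4.8) belongs to $K$, since $N_C$ has a closed graph. The equivalence follows from Theorem 4.2(c), (4.3) and Lemma 2.3.

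Assume (1.2), so that $\Lambda(\bar y,w)=E_K(w)^*$ for all $w\in K$. The graph of $\Lambda$ is closed. Hence $\limsup_kE_K(w^k)^*\subset E_K(w)^*$ whenever $w^k\to w$ in $K$. By Lemma 2.3, the mapping $E_K$ is inner semicontinuous.

Given $w\in K$, use Theorem 2.2(b) to choose $w^k\to w$ in $K$ with $\dim E_K(w^k)\le\dim F_K(w)$. Lemma 2.3 gives $\dim E_K(w)\le\dim F_K(w)$. Nested faces of equal dimension coincide, so $E_K(w)=F_K(w)$. Thus $K$ is facially exposed and $F_K$ is inner semicontinuous.

(b) Suppose that $\vartheta=\mathrm dg(\bar u)$ is stable and that the critical cones are facially exposed. For any $\bar y\in C$ and any sequences as in (4.8), equation (2.4) gives

$$E_K(w)=F_\vartheta(w)\subset\liminf_kF_\vartheta(w^k)\subset\liminf_kK(y^k).$$

So (1.2) holds by (a).

Conversely, assume (1.2) for every $y\in C$. By (a), each $K(y)$ is facially exposed. Theorem 4.2(c) and (2.4) then give

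$$\Lambda(y,w)=F_\vartheta(w)^*\quad\text{whenever }y\in\partial\vartheta(w).$$

Let $\ell$ be a Lipschitz constant of $\vartheta$ on its domain. The infimal convolution of $\vartheta$ and $\ell\|\cdot\|$ is an $\ell$-Lipschitz convex minorant of $\vartheta$ that agrees with it on $\operatorname{dom}\vartheta$. Hence $\vartheta$ has a subgradient of norm at most $\ell$ at every point of its domain.

Now let $w^k\to w$ in $\operatorname{dom}\vartheta$, and let $\zeta^k\to\zeta$ with $\zeta^k\in F_\vartheta(w^k)^*$. Choose $y^k\in\partial\vartheta(w^k)$ with $\|y^k\|\le\ell$, and pass to a subsequence along which $y^k\to y\in\partial\vartheta(w)$. Since $\zeta^k\in\Lambda(y^k,w^k)$, closedness gives $\zeta\in\Lambda(y,w)=F_\vartheta(w)^*$. By Lemma 2.3, $\vartheta$ is stable. ∎

The Lipschitz assumption in (b) holds whenever $g$ is finite near $\bar u$ or is an indicator function. For sets, the characterization is especially simple.

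**Corollary 4.4.** *Let a closed convex set $\Omega$ be $\mathcal C^2$-cone reducible at $\bar u$, and let $g=\delta_\Omega$. The following are equivalent:*

(a) *identity (1.2) holds at $(\bar u,y)$ for every $y\in N_\Omega(\bar u)$;*

(b) *identity (1.2) holds at $(\bar u,0)$;*

(c) *the tangent cone $T_\Omega(\bar u)$ is facially exposed and stable.*

**Proof.** Here $\mathrm dg(\bar u)$ is the indicator of $T_\Omega(\bar u)=K(0)$. Clearly (a) implies (b), and (b) implies (c) by Theorem 4.3(a). Every $K(y)$ is a face of $T_\Omega(\bar u)$, and faces of a facially exposed cone are facially exposed. So (c) implies (a) by Theorem 4.3(b). ∎

Each of the two geometric conditions fails for a standard modeling function.

**Example 4.5** (group norms). Let $\mathcal J$ be a family of sets covering $\{1,\dots,n\}$, and let $g(u)=\sum_{J\in\mathcal J}\|u_J\|$. Write $i\sim j$ if $i$ and $j$ belong to a common group. We claim that *(1.2) holds at $(0,y)$ for all $y\in\partial g(0)$ if and only if $\sim$ is transitive.*

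Every $y\in\partial g(0)$ is a sum of vectors $\xi^J$ supported on $J$ with $\|\xi^J\|\le1$. The cone $K(y)$ is described by $z_J\in\mathbf R_+\xi^J$ when $\|\xi^J\|=1$, and by $z_J=0$ otherwise. It is polyhedral, and so facially exposed. By Theorem 4.3(b), only stability is at issue.

The equality case of the triangle inequality gives

$$F_g(w)=\{z\mid z_J\in\mathbf R_+w_J\text{ for all }J\in\mathcal J\}.$$

If $\sim$ is transitive, this is the product of the cones $\mathbf R_+w_{J'}$ over the equivalence classes $J'$, which is inner semicontinuous in $w$. If instead $i\sim j\sim l$ and $i\not\sim l$, then $F_g(e_i+e_l)$ has dimension two, while $F_g(e_i+te_j+e_l)$ is a ray for $t\ne0$. So $g$ is not stable, and the claim follows.

For a concrete instance, take

$$g(u)=\sqrt{u_1^2+u_2^2}+\sqrt{u_2^2+u_3^2},\qquad \bar u=0,\qquad \bar y=w=(1,0,1).$$

Then $E_K(w)=K=\mathbf R_+\times\{0\}\times\mathbf R_+$. For $w^k=(1,1/k,1)$ and $y^k=\nabla g(w^k)\to\bar y$, we have $K(y^k)=\mathbf R_+w^k$. Hence $\Lambda(\bar y,w)=\{\zeta\mid\langle\zeta,w\rangle\le0\}$. The left and right sides of (1.2) are, respectively,

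$$\{\eta\mid\eta_1+\eta_3\ge0\}\qquad\text{and}\qquad\{\eta\mid\eta_1\ge0,\ \eta_3\ge0\}.$$

**Example 4.6** (exponential cone). Let $Q$ be the closed convex cone generated by the vectors $(s,1,e^s)$, $s\in\mathbf R$; its faces are described in [12]. The face $\mathbf R_-\times\{0\}\times\mathbf R_+$ has $w=(0,0,1)$ on an extreme ray. A normal to $Q$ at $w$ has the form $(a,b,0)$ with $as+b\le0$ for all $s$, so $N_Q(w)=\mathbf R_+(0,-1,0)$. Thus $E_Q(w)$ has dimension two, while $F_Q(w)$ is a ray. By Corollary 4.4, identity (1.2) fails for $\delta_Q$ at $(0,0)$.

The functions in both examples have nondegenerate $\mathcal C^2$-decompositions at the origin, so the question in [7] has a negative answer. Their second subderivatives are semi-stable by Theorems 4.2(a) and 3.2(b). Hence semi-stability does not imply (1.2).

**Remark 4.7.** Dimension three is the smallest possible for functions with a conic expansion. If $\dim\mathbf Y\le2$, one of three cases occurs in (4.8):

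- $w\in\operatorname{int}K$, which forces $y^k=\bar y$ for large $k$;
- $E_K(w)=\mathbf R_+w$;
- $E_K(w)$ is the lineality space $(C-C)^\perp$, which lies in every $K(y)$.

The inclusion in (4.8) holds in each case.

## 5 Spectral Functions and Homogeneous Cones

We now turn to positive results. To cover eigenvalues and singular values at once, we use the *normal decomposition systems* of Lewis [10]. Such a system $(\mathbf Y,G,\gamma)$ consists of a closed group $G$ of linear isometries of $\mathbf Y$ and a mapping $\gamma:\mathbf Y\to\mathbf Y$ with

$$\gamma(Uu)=\gamma(u),\qquad u\in G\gamma(u),\qquad\langle u,v\rangle\le\langle\gamma(u),\gamma(v)\rangle$$

for all $u,v\in\mathbf Y$ and $U\in G$. By [10, Section 2], the mapping $\gamma$ is nonexpansive, and its range is a closed convex cone on which $\gamma$ is the identity. Moreover,

$$\langle u,v\rangle=\max_{U\in G}\langle u,Uv\rangle\ \Longrightarrow\ u=U\gamma(u)\text{ and }v=U\gamma(v)\text{ for a common }U\in G. \tag{5.1}$$

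Let $\mathbf A$ be the linear span of the range of $\gamma$.

The basic examples are symmetric or Hermitian matrices with their ordered eigenvalues, and rectangular matrices with their ordered singular values. In these cases $\mathbf A$ is the space of real diagonal matrices. Simple Euclidean Jordan algebras give further examples [11], with $\mathbf A$ spanned by a Jordan frame. A product of normal decomposition systems is again one.

**Theorem 5.1.** *Let $(\mathbf Y,G,\gamma)$ be a normal decomposition system. Assume that the convex function $g$ is $G$-invariant and that its restriction $\theta$ to $\mathbf A$ is CPLQ. Then $g$ has a conic expansion at every point of its domain, and (1.2) holds at every point of $\operatorname{gph}\partial g$.*

**Proof.** By invariance, we may assume $\bar u=\gamma(\bar u)$. Take $G_0$, $\mathbf N$, $P$, $\beta$ and $\Psi$ from Lemma 6.2. By Proposition 6.1(a),

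$$\theta(\bar u+a)=\theta(\bar u)+\vartheta_1(a)+p_1(a)\quad\text{for small }a\in\mathbf A,$$

where $\vartheta_1=\mathrm d\theta(\bar u)$ is polyhedral. For small $w\in\mathbf Y$, we obtain

$$g(\Psi(w))=g(\bar u+Pw)=\theta\big(\bar u+\beta(Pw)\big)=g(\bar u)+\vartheta_1(\beta(Pw))+p_1(\beta(Pw)).$$

This is a conic expansion with $\vartheta=\vartheta_1\circ\beta\circ P$.

It remains to verify (4.8). The set $C=\partial g(\bar u)$ is $G_0$-invariant. It lies in $\mathbf N$, because $g$ is constant on the orbit $G\bar u$. Take sequences as in (4.8), and let $z\in E_K(w)$.

The point $y^k$ maximizes $\langle\cdot,Pw^k\rangle$ over $C$, and hence over $G_0y^k$. Applying (5.1) to the system $(\mathbf N,G_0,\beta)$, we find $U_k\in G_0$ with

$$Pw^k=U_ka^k,\qquad y^k=U_kb^k,\qquad\text{where }a^k=\beta(Pw^k),\ \ b^k=\beta(y^k).$$

Then $b^k\in C\cap\mathbf A\subset\partial\theta(\bar u)=\partial\vartheta_1(0)$, and

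$$\langle b^k,a^k\rangle=\langle y^k,w^k\rangle=\vartheta(w^k)=\vartheta_1(a^k).$$

Thus $b^k\in\partial\vartheta_1(a^k)$. Since $a^k\to a:=\beta(Pw)$ and $\vartheta_1$ is polyhedral, $\partial\vartheta_1(a^k)\subset\partial\vartheta_1(a)$ for large $k$. Therefore $\langle b^k,a\rangle=\vartheta_1(a)$ for large $k$.

Pass to a subsequence with $U_k\to U\in G_0$, so that $Pw=Ua$. The points $v^k=Ub^k$ belong to $C$ and satisfy

$$\langle v^k,w\rangle=\langle b^k,a\rangle=\vartheta(w)=\langle\bar y,w\rangle.$$

Hence $v^k-\bar y\in K^*\cap w^\perp=N_K(w)$. As $z\in K\cap N_K(w)^\perp$, it follows that $\langle v^k,z\rangle=\langle\bar y,z\rangle=\vartheta(z)$. In other words, $z\in K(v^k)$.

The isometry $U_kU^{-1}$ preserves $C$ and sends $v^k$ to $y^k$. So the points $U_kU^{-1}z$ lie in $K(y^k)$, and they converge to $z$. This argument applies within every subsequence, which proves $\operatorname{dist}(z,K(y^k))\to0$. ∎

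Theorem 5.1 recovers both cases established in [7]: CPLQ functions, for which $G$ is trivial, and the second-order cone. It adds the semidefinite cone, sums of largest eigenvalues, and the nuclear and Ky Fan norms. Twice epi-differentiability of spectral functions and proto-differentiability of their subgradient mappings, both at a fixed subgradient, are studied in greater generality in [4].

The theorem also gives new instances of the ALM convergence theorem of [7]. One is $g(X)=\lambda_{\max}(X)^2+\delta_{\mathbf S^n_+}(X)$ with $n\ge2$. This function is not CPLQ. Nor does it have a nondegenerate decomposition at $0$, since $\mathrm d^2g(0,0)=2g$ is not a quadratic form on its domain; see [7, Remark 3.7].

We finish with homogeneous cones. A closed pointed convex cone with nonempty interior is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some inner product. Homogeneous cones are facially exposed [18], so stability is the only possible obstruction to (1.2).

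We use the following representation theorem of Ishi [8]; see also [3, Theorem 2.1 and Section 2.1]. Every homogeneous cone is linearly isomorphic to $\mathbf V\cap\mathbf S^n_+$, where $\mathbf V$ is the space of symmetric block matrices $(X_{ij})_{i,j=1}^r$ with $X_{ii}\in\mathbf RI$ and $X_{ij}\in V_{ij}$ for $i<j$. The $V_{ij}$ are spaces of matrices satisfying

$$A^\top A\in\mathbf RI\ \ (A\in V_{ij}),\qquad V_{ij}V_{jl}\subset V_{il},\qquad V_{ij}^\top V_{il}\subset V_{jl}\qquad(i<j<l). \tag{5.2}$$

Let $\mathcal T$ be the set of block upper triangular matrices $T$ with $T_{ii}\in\mathbf R_+I$ and $T_{ij}\in V_{ij}$. If $T\in\mathcal T$ has a positive diagonal, then $X\mapsto T^\top XT$ is an automorphism of the cone.

We also use Vinberg's criterion [19] (see also [9]): *if the dimensions $d_{ij}=\dim V_{ij}$, $i<j$, all equal the same positive integer, then the cone is symmetric.*

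**Theorem 5.2.** *For a homogeneous cone $Q$, the following are equivalent:*

(a) *$Q$ is symmetric;*

(b) *$\delta_Q$ satisfies (1.2) at every point of $\operatorname{gph}N_Q$;*

(c) *$\delta_Q$ satisfies (1.2) at $(0,0)$;*

(d) *$Q$ is stable, that is, the midpoint map of a compact base of $Q$ is open.*

**Proof.** All four properties are invariant under linear isomorphisms. A symmetric cone is isomorphic to a product of cones of squares of simple Euclidean Jordan algebras [5, Chapter III]. In the corresponding product of normal decomposition systems, $\delta_Q$ is invariant and $Q\cap\mathbf A$ is an orthant. So (a) implies (b) by Theorem 5.1. Clearly (b) implies (c), and (c) implies (d) by Corollary 4.4.

Assume (d), and write $Q=\mathbf V\cap\mathbf S^n_+$ as above. The function $f(X)=\dim F_Q(X)$ is lsc on $Q$ by Lemma 2.3, and it is invariant under automorphisms. Approximating $T\in\mathcal T$ by $T+\varepsilon I$ therefore gives

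$$f(T^\top XT)\le f(X)\quad\text{for all }X\in Q,\ T\in\mathcal T. \tag{5.3}$$

Let $\Pi_i\in Q$ be the matrix whose $i$th diagonal block is the identity and whose other blocks vanish. For $i<j$, the face $F_Q(\Pi_i+\Pi_j)$ consists of the matrices in $Q$ supported in block rows and columns $i$ and $j$. It spans the subspace of $\mathbf V$ with that support. Hence

$$f(\Pi_i)=1,\qquad f(\Pi_i+\Pi_j)=2+d_{ij}.$$

Fix $i<j<l$. In the three claims below, unspecified blocks of $T$ are zero. By (5.2), any nonzero off-diagonal block $A$ can be scaled so that $A^\top A=I$.

**Claim I.** *If $d_{jl}>0$, then $d_{il}\le d_{ij}$.*

Take $T_{ii}=I$ and $T_{jl}=A\in V_{jl}$ with $A^\top A=I$. Then $T^\top(\Pi_i+\Pi_j)T=\Pi_i+\Pi_l$, and (5.3) applies.

**Claim II.** *If $d_{ij}>0$, then $d_{jl}\le d_{il}$.*

Take $T_{ll}=I$ and $T_{ij}=A\in V_{ij}$ with $A^\top A=I$. Then $T^\top(\Pi_i+\Pi_l)T=\Pi_j+\Pi_l$, and (5.3) applies again.

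**Claim III.** *If $d_{il}>0$, then $d_{ij}\le d_{jl}$.*

Fix $B\in V_{il}$ with $B^\top B=I$. It suffices to show that the linear mapping $A\mapsto A^\top B$ from $V_{ij}$ to $V_{jl}$ is injective. If it is not, there is $A\in V_{ij}$ with $A^\top A=I$ and $A^\top B=0$. Taking $T_{ij}=A$ and $T_{il}=B$ gives $T^\top\Pi_iT=\Pi_j+\Pi_l$. By (5.3), $2+d_{jl}\le1$, a contradiction.

The claims show that if two of the numbers $d_{ij},d_{il},d_{jl}$ are positive, then so is the third. In that case

$$d_{il}\le d_{ij}\le d_{jl}\le d_{il},$$

so all three are equal.

Consequently, the graph on $\{1,\dots,r\}$ whose edges are the pairs with $d_{ij}>0$ is a disjoint union of cliques, and $d_{ij}$ is constant on each clique. Blocks joining different cliques vanish. Thus $Q$ is the product of the cones associated with the cliques. Each factor is a half-line or is symmetric by Vinberg's criterion. Hence $Q$ is symmetric. ∎

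For instance, the homogeneous cone $\{X\in\mathbf S^3_+\mid X_{12}=0\}$ is not symmetric. So (1.2) holds for $\mathbf S^3_+$, but fails once a single off-diagonal entry is required to vanish.

## 6 Appendix

This section supplies the two changes of variables used above. Neither depends on the results of Sections 3–5.

**Proposition 6.1.**

(a) *If $g$ is CPLQ and $\bar u\in\operatorname{dom}g$, then (4.1) holds with $\Psi(w)=\bar u+w$, a polyhedral function $\vartheta$, and no remainder.*

(b) *If $g$ has a nondegenerate decomposition (2.2), then (4.1) holds with $\vartheta=\vartheta_0\circ\nabla\Xi(\bar u)$ and a quadratic form $p$.*

**Proof.** (a) Let $C_i$ be the polyhedral pieces of $\operatorname{dom}g$ that contain $\bar u$. Near $0$, the set $C_i-\bar u$ coincides with $T_i=T_{C_i}(\bar u)$. The union of the $T_i$ is the closed convex cone $T=T_{\operatorname{dom}g}(\bar u)$.

For small $w\in T_i$, we have $g(\bar u+w)=g(\bar u)+l_i(w)+q_i(w)$, with $l_i$ linear and $q_i$ a quadratic form. Comparing coefficients along rays shows that $l_i=l_j$ and $q_i=q_j$ on $T_i\cap T_j$.

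Define $\vartheta=l_i$ on $T_i$ and $\vartheta=\infty$ outside $T$. This is the directional derivative of $g$ at $\bar u$. It is convex and piecewise linear, and hence polyhedral. The $q_i$ define a continuous function $q$ on the convex set $T$ that is Lipschitz on bounded subsets. Take for $p$ the composition of $q$ with the projection onto $T$.

(b) Put $A=\nabla\Xi(\bar u)$ and pick $\bar\mu\in\partial\vartheta_0(0)$. Let $P$ be the orthogonal projection onto the subspace $V$ parallel to the affine hull of $\partial\vartheta_0(0)$. Since $\vartheta_0$ is the support function of $\partial\vartheta_0(0)$,

$$Pz=Pz'\ \Longrightarrow\ \vartheta_0(z)=\vartheta_0(z')+\langle\bar\mu,z-z'\rangle.$$

Nondegeneracy says that $PA:\mathbf Y\to V$ is surjective. Let $R$ be a linear right inverse, and set

$$\Gamma(u)=u-\bar u+RP\big(\Xi(u)-A(u-\bar u)\big).$$

Then $\Gamma(\bar u)=0$, $\nabla\Gamma(\bar u)=I$, and $PA\Gamma(u)=P\Xi(u)$. The local inverse $\Psi$ of $\Gamma$ is $\mathcal C^2$ and satisfies $P\Xi(\Psi(w))=PAw$. Therefore

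$$g(\Psi(w))=g(\bar u)+\vartheta_0(Aw)+\langle\bar\mu,\ \Xi(\Psi(w))-Aw\rangle.$$

The last term is a $\mathcal C^2$ function whose value and gradient vanish at $0$. Its Taylor expansion gives (4.1). ∎

The second result is a version of the classical slice construction for compact group actions.

**Lemma 6.2.** *Let $(\mathbf Y,G,\gamma)$ be a normal decomposition system and let $\bar u=\gamma(\bar u)$. Denote by $G_0$ the stabilizer of $\bar u$, by $\mathbf N$ the normal space to the orbit $G\bar u$ at $\bar u$, and by $P$ the orthogonal projection onto $\mathbf N$.*

(a) *There is a nonexpansive, positively homogeneous mapping $\beta:\mathbf N\to\mathbf N\cap\mathbf A$ such that $(\mathbf N,G_0,\beta)$ is a normal decomposition system and $\gamma(\bar u+z)=\bar u+\beta(z)$ for small $z\in\mathbf N$.*

(b) *There is a smooth mapping $\Psi$ with $\Psi(0)=\bar u$, $\nabla\Psi(0)=I$, and $\Psi(w)\in G(\bar u+Pw)$ for all $w$.*

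**Proof.** (a) Since $G$ is a compact Lie group, the orbit is a compact smooth submanifold, possibly of dimension zero. The group $G_0$ preserves $\mathbf N$. By the tubular neighborhood theorem, $\bar u$ is the point of the orbit nearest to $\bar u+z$ for all small $z\in\mathbf N$. The orbit lies on a sphere, so $\bar u$ maximizes $\langle\bar u+z,\cdot\rangle$ over it.

By (5.1), there is $U\in G_0$ with $\bar u+z=U\gamma(\bar u+z)$. Thus $\beta(z):=\gamma(\bar u+z)-\bar u$ satisfies $z=U\beta(z)$ and lies in $\mathbf N\cap\mathbf A$.

For $0\le t\le1$, the point $\bar u+t\beta(z)$ belongs to the convex range of $\gamma$, and $U$ maps it to $\bar u+tz$. Hence $\beta(tz)=t\beta(z)$, and $\beta$ extends to $\mathbf N$ by positive homogeneity.

The extension is $G_0$-invariant and nonexpansive, because $\gamma$ is. It satisfies $z\in G_0\beta(z)$, so it preserves norms. Expanding the inequality $\|\beta(z)-\beta(z')\|^2\le\|z-z'\|^2$ now gives $\langle z,z'\rangle\le\langle\beta(z),\beta(z')\rangle$. This proves (a).

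(b) Let $\mathfrak g$ be the Lie algebra of $G$. The tangent space to the orbit at $\bar u$ is $\mathfrak g\bar u=\mathbf N^\perp$. Choose a linear mapping $M:\mathbf Y\to\mathfrak g$ with $M(w)\bar u=w-Pw$. Then $\Psi(w)=\exp(M(w))(\bar u+Pw)$ has the required properties. ∎
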